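# A short derivation of the null behavior of likelihood ratio tests for linkage in the single factor model

Claude

*Autonomous unpublished manuscript*

## Abstract

Han and Chang (2008) found that the likelihood ratio test for multivariate linkage in the single factor model does not have the binomial mixture of chi-square distributions that had been assigned to it. They proved the statement about the mixing probabilities for two traits and identity information, by a case analysis, and supported their other conclusions with simulations and geometric illustrations. Here the case analysis is replaced by one partial derivative. For any number of traits and any information matrix, the major gene variances are almost surely estimated either all zero or all positive, the second case is the more probable, and its mixing component is not chi-square. Adding one trait at a time then shows that the binomial mixture understates the P value at every positive value of the statistic, for all positive definite polygenic and environmental covariance matrices.

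**Keywords:** asymptotic null distribution, likelihood ratio test, mixing probabilities, multivariate linkage, single factor model, variance components

## 1. Introduction and main results

A variance components test for linkage asks whether the variance due to a major gene is zero. That value lies on the boundary of the parameter space, and for one trait the statistic converges to $\frac12\chi_0^2+\frac12\chi_1^2$ (Self and Liang, 1987). For $k$ traits, several papers used a mixture of $\chi_0^2,\dots,\chi_k^2$ with binomial weights (for example, Amos *and others*, 2001).

Han and Chang (2008) showed that this extension fails, and they reached three conclusions. First, the number $\nu$ of variances estimated positive is either $0$ or $k$, and is more often $k$. Second, the component with $\nu=k$ is not chi-square. Third, the binomial mixture gives P values that are too small.

Their proof of the first conclusion treats $k=2$ with identity information. It projects a Gaussian vector onto the surface $\theta_3=\pm\sqrt{\theta_1\theta_2}$ and, quadrant by quadrant, finds the best point with $\nu=1$ and improves it along a square root curve. We know of no simpler proof in the literature. Later work on nonstandard likelihood ratio limits (Drton, 2009; Ekvall *and others*, 2026) develops the general reduction to a Gaussian problem. Concordet (2026) studies semidefinite rank constraints, but places the constraint on the null hypothesis.

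Here we prove all three conclusions for every $k\ge2$. The main simplification is to optimize over the factor loadings. They are unconstrained, so the gradient vanishes at the optimum, and a zero loading would force the Gaussian observation to satisfy a linear equation. There are no quadrants, square roots or explicit projections. Section 3.1 is the complete replacement for the earlier proof. Sections 3.2 and 3.3 prove the two conclusions that previously rested on simulation and illustration, and Section 4 computes the size of the error in the model that Han and Chang simulated.

## 2. Background

### 2.1. *The single factor model and the binomial mixture*

We observe independent sib-pairs with $k$ traits per person. The identity by descent proportion $\pi$ of a pair is random and not constant. Given $\pi$, the traits are normal, and when they are ordered trait by trait their covariance matrix is

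$$\Sigma=A\otimes\begin{bmatrix}1&\pi\\ \pi&1\end{bmatrix}+G\otimes\begin{bmatrix}1&\frac12\\ \frac12&1\end{bmatrix}+E\otimes\begin{bmatrix}1&0\\0&1\end{bmatrix}. \tag{1}$$

The polygenic and environmental covariance matrices $G$ and $E$ are unknown and positive definite. The major gene covariance matrix is $A=aa^T$, where $a\in\mathbb R^k$ is the vector of loadings. The null hypothesis is $A=0$.

Write $x_+=\max(x,0)$. The binomial mixture $\sum_d\binom kd2^{-k}\chi_d^2$ is the distribution of

$$B_k=(\xi_1)_+^2+\dots+(\xi_k)_+^2, \tag{2}$$

where the $\xi_i$ are independent standard normal variables. We denote the standard normal distribution function by $\Phi$, and put $\bar\Phi=1-\Phi$.

### 2.2. *The asymptotic problem*

We start from the same classical result as Han and Chang (Chernoff, 1954; Self and Liang, 1987, Theorem 3). Suppose that a smooth model for independent, identically distributed observations has positive definite information $I$ at the true parameter, that the maximum likelihood estimators are consistent, and that the two hypotheses are approximated there by closed cones. Then the likelihood ratio statistic converges in distribution to the difference between the squared distances, in the metric $I$, from a $N(0,I^{-1})$ vector to the two cones.

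In our problem the parameters of interest are the $m=k(k+1)/2$ distinct entries of $A$. Let $V$ be the corresponding block of $I^{-1}$, and put

$$\langle x,y\rangle=x^TV^{-1}y,\qquad \|x\|^2=\langle x,x\rangle,\qquad \theta(a)=(a_ia_j)_{i\le j}.$$

After minimizing over the nuisance parameters, the limit is

$$T=\|Z\|^2-\min_{a\in\mathbb R^k}\|Z-\theta(a)\|^2,\qquad Z\sim N(0,V).$$

As in Section 4 of Han and Chang, $\nu$ refers to this Gaussian problem. It is the number of nonzero coordinates of an optimal $a$.

Define the symmetric matrix $W$ by $a^TWa=\langle Z,\theta(a)\rangle$. It is an invertible linear function of $Z$, so its $m$ distinct entries have a nondegenerate centered normal distribution. The polar cone $\{Z:\langle Z,\theta(a)\rangle\le0\text{ for all }a\}$ is the set on which $W$ is negative semidefinite, written $W\preceq0$.

The polynomial $q(a)=\|\theta(a)\|^2$ is homogeneous of degree four and positive for $a\ne0$. Expanding the square gives

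$$T=\max_{a\in\mathbb R^k}f(a),\qquad f(a)=2a^TWa-q(a). \tag{3}$$

Maximizing first along each ray gives the standard equivalent form

$$T=\max_{|a|=1}\frac{(a^TWa)_+^2}{q(a)}=\max_{a\neq0}\Big\langle Z,\frac{\theta(a)}{\|\theta(a)\|}\Big\rangle_+^2, \tag{4}$$

where $|a|$ is the Euclidean length. In particular, $T$ is a continuous function of $W$.

## 3. Proofs of the main results

**Theorem.** *Let $k\ge2$, and let $V$ be any positive definite matrix.*

*(i) If $Z$ is in the polar cone, then $\nu=0$. For almost every other $Z$, every optimal $a$ has $\nu=k$. Moreover, $0<P(\nu=0)<\frac12$.*

*(ii) The probability $P(0<T\le t)$ has exact order $\sqrt t$ as $t\downarrow0$. The distribution of $T$ given $\nu=k$ is not $\chi_d^2$ for any $d$.*

*(iii) Suppose that $V$ is diagonal, or that it comes from the genetic model (1). Then $P(\nu=0)<2^{-k}$, and*
$$P(T\ge t)>P(B_k\ge t)\qquad\text{for every }t>0.$$

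### 3.1. *Mixing probabilities*

The polar cone criterion is that of Han and Chang. If $W\preceq0$, then $f(a)<0=f(0)$ for every $a\ne0$, so $\nu=0$. Otherwise $T>0$ by (4), so $a=0$ is not optimal.

Consider first their case, $k=2$ with $V$ the identity and $\theta(a)=(a_1^2,a_2^2,a_1a_2)$. Here

$$\frac{\partial f}{\partial a_2}(a_1,0)=2Z_3a_1,\qquad \frac{\partial f}{\partial a_1}(0,a_2)=2Z_3a_2 .$$

When $Z_3\neq0$, a point with exactly one nonzero loading is therefore not stationary, and $\nu\ne1$. This proves their dichotomy.

The same derivative handles every $k$ and $V$. Let $T^{(j)}$ be the maximum of $f$ subject to $a_j=0$. It suffices to show that $P(T=T^{(j)}>0)=0$ for each $j$.

Condition on the entries of $W$ outside row and column $j$. They determine $f$ on the subspace $a_j=0$. If $T^{(j)}>0$, we can therefore fix a maximizer $b\ne0$ in that subspace without looking at row $j$. If also $T=T^{(j)}$, then $b$ maximizes $f$ over all of $\mathbb R^k$, so

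$$0=\frac{\partial f}{\partial a_j}(b)=4\sum_{i\ne j}b_iW_{ji}-\frac{\partial q}{\partial a_j}(b).$$

This is a nontrivial linear equation for row $j$, which has a conditional density. It holds with conditional probability zero, as required.

Finally, $W$ and $-W$ have the same distribution, and $W$ is negative definite, positive definite and indefinite each with positive probability. Hence $0<P(W\preceq0)<\frac12$. This proves (i).

### 3.2. *The component with all variances positive*

By (i), conditioning on $\nu=k$ is the same as conditioning on $T>0$. We examine the two ends of this distribution.

Let $\lambda$ be the largest eigenvalue of $W$, and let $q_0$ and $q_1$ be the minimum and maximum of $q$ on the unit sphere. By (4),

$$\lambda_+^2/q_1\le T\le\lambda_+^2/q_0 .$$

Write $W=xI_k+W_0$ with $\operatorname{tr}W_0=0$, so that $\lambda=x+\lambda_{\max}(W_0)$. Given $W_0$, the variable $x$ is normal with a fixed positive variance. Thus $\lambda$ is a mixture of normal variables with a common variance, and it has a positive continuous density.

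It follows that $P(0<T\le t)$ has exact order $\sqrt t$. Since $P(\chi_d^2\le t)$ has order $t^{d/2}$, only $d=1$ remains possible. In particular, the component has the excess of small values over $\chi_k^2$ that Han and Chang observed.

To exclude $d=1$, take $a$ in (4) to be each of the first two coordinate vectors. This gives standard normal variables $\eta_1,\eta_2$, with correlation $\rho\in(-1,1)$, such that $\sqrt T\ge\max(\eta_1,\eta_2)$. Therefore, as $s\to\infty$,

$$P(T>s^2)\ge2\bar\Phi(s)-P(\eta_1+\eta_2>2s)=(2-o(1))\,\bar\Phi(s),$$

because $\operatorname{Var}(\eta_1+\eta_2)<4$. A $\chi_1^2$ component would give $P(T>s^2)=2P(T>0)\bar\Phi(s)$, which is too small since $P(T>0)<1$. This proves (ii).

### 3.3. *Critical values and genetic models*

#### 3.3.1. Diagonal information

Suppose that $V$ is diagonal. Then the distinct entries of $W$ are independent. The condition $W\preceq0$ requires all $k$ diagonal entries to be nonpositive, an event of probability $2^{-k}$. It also restricts the off-diagonal entries, so $P(\nu=0)<2^{-k}$.

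For the tail inequality we add one trait at a time. Split $Z$ into the old coordinates $Z'$, which involve only the first $k-1$ traits, and the new coordinates $Z''$. The two groups are independent, and they are orthogonal for $\langle\cdot,\cdot\rangle$. Write $T_k=T$, and let $T_{k-1}$ be the statistic computed from $Z'$. We claim that, for $t>0$ and an independent standard normal $\xi$,

$$P(T_k\ge t\mid Z')\ \ge\ P(T_{k-1}+\xi_+^2\ge t\mid Z'), \tag{5}$$

with strict inequality when $0<T_{k-1}<t$.

Fix $Z'$ and put $s=\sqrt{T_{k-1}}$. If $s^2\ge t$, both sides equal $1$, because $T_k\ge T_{k-1}$. If $s=0$, take $a=(0,\dots,0,1)$ in (4).

Now let $0<s^2<t$. By (4) there is $b\in\mathbb R^{k-1}$ with $\|\theta(b)\|=1$ and $\langle Z',\theta(b)\rangle=s$. As $x$ runs from $0$ to $\infty$, the norm $\|\theta(b,x)\|=\|\theta(b,-x)\|$ runs continuously from $1$ to $\infty$. Choose $x>0$ so that it equals $1/r$, where $r=s/\sqrt t$. The two unit vectors $r\,\theta(b,\pm x)$ then have the form

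$$r\,\theta(b)+\sqrt{1-r^2}\;v_i,\qquad i=1,2,$$

where $v_1\neq v_2$ are unit vectors in the new coordinates. The variables $N_i=\langle Z'',v_i\rangle$ are standard normal and are not almost surely equal. By (4), we have $T_k\ge t$ whenever

$$rs+\sqrt{1-r^2}\,N_i\ge\sqrt t,\qquad\text{that is,}\qquad N_i\ge\sqrt{t-s^2},$$

for at least one $i$. Either $i$ alone gives the right side of (5), and the two together give strictly more. This proves the claim.

The event $0<T_{k-1}<t$ is a nonempty open set of values of $Z'$, so averaging (5) gives a strict inequality. Since $T_1$ is distributed as $B_1$, induction on $k$ gives $P(T_k\ge t)>P(B_k\ge t)$ for all $k\ge2$.

#### 3.3.2. Genetic models

The genetic model reduces to the diagonal case by the canonical transformation familiar in animal breeding (see Thompson *and others*, 1995). Choose an invertible matrix $M$ such that $MGM^T$ and $MEM^T$ are both diagonal at the true parameter, and multiply each person's traits by $M$. This maps both hypotheses onto themselves, with $a$ replaced by $Ma$, and leaves the likelihood ratio statistic unchanged. The distribution of $T$ is therefore unchanged, and so is $P(\nu=0)=P(T=0)$.

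We may thus assume that the true $G$ and $E$ are diagonal. Under the null hypothesis, $\Sigma$ then has one $2\times2$ diagonal block for each trait and is zero elsewhere. Mean parameters are orthogonal to covariance parameters, and the information for the latter is

$$I_{\alpha\beta}=\tfrac12\,\mathbb E_\pi\operatorname{tr}\big(\Sigma^{-1}\,\partial_\alpha\Sigma\;\Sigma^{-1}\,\partial_\beta\Sigma\big). \tag{6}$$

The derivative of $\Sigma$ with respect to the $(i,j)$ entry of $A$, $G$ or $E$ vanishes outside the blocks $(i,j)$ and $(j,i)$. So (6) is zero unless $\alpha$ and $\beta$ belong to the same pair of traits. The information and its inverse therefore consist of $3\times3$ diagonal blocks, each containing one entry of $A$. Hence $V$ is diagonal, and Section 3.3.1 applies. This completes the proof of the theorem. ∎

## 4. The simulated model

The main simulations of Han and Chang have $G=\frac23E$. Whenever $G$ is proportional to $E$, the limit can be identified exactly.

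Choose $M$ above with $MEM^T=I_k$, so that all diagonal blocks of $\Sigma$ are equal. By (6), the information block for a pair $i<j$ is twice the common block for the pairs $i=j$. Thus, for some $c>0$, we have $q(a)=c|a|^4$, and $X=W/\sqrt c$ has independent normal entries, with variance $1$ on the diagonal and $\frac12$ above it. By (4),

$$T=\lambda_{\max}(X)_+^2 ,$$

where $X$ belongs to the Gaussian orthogonal ensemble. Such eigenvalue formulas are standard in isotropic problems (Kuriki and Takemura, 2001; Concordet, 2026), and the two calculations below are classical.

For $k=2$, we have $\lambda_{\max}(X)=(\xi+R)/\sqrt2$, where $\xi$ is standard normal and $R^2$ is an independent $\chi_2^2$ variable. Integrating $P(R>r)=e^{-r^2/2}$ against the density of $\xi$ gives

$$P(T>t)=\bar\Phi(\sqrt{2t})+\tfrac1{\sqrt2}\,e^{-t/2}\,\Phi(\sqrt t),\qquad t\ge0 .$$

Table 1 compares this formula with the earlier values.

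**Table 1.** Two traits, with $G$ proportional to $E$.

| | $P(\nu=0)$ | Critical value, $\alpha=0.05$ | Critical value, $\alpha=0.01$ |
|---|---|---|---|
| Binomial mixture | 0.250 | 4.23 | 7.29 |
| Han and Chang, 1000 simulated data sets | 0.142 | 5.49 | 8.64 |
| Exact limit | $(2-\sqrt2)/4=0.146$ | 5.30 | 8.52 |

For general $k$, the eigenvalues of $X$ have joint density (Mehta, 2004)

$$\frac1{C_k}\,e^{-\sum_i\lambda_i^2/2}\prod_{i<j}|\lambda_i-\lambda_j|,\qquad C_k=(2\pi)^{k/2}\prod_{j=1}^k\frac{\Gamma(1+j/2)}{\Gamma(3/2)} .$$

Let $\mu_1,\dots,\mu_{k-1}$ be the eigenvalues of the same ensemble in dimension $k-1$. The density of $\lambda_{\max}(X)$ at $s$ is

$$\frac{kC_{k-1}}{C_k}\,e^{-s^2/2}\;\mathbb E\prod_{i<k}(s-\mu_i)_+\ \sim\ \frac{s^{k-1}e^{-s^2/2}}{\sqrt2\,\Gamma(k/2)}\qquad(s\to\infty),$$

by dominated convergence. The right side is $2^{(k-3)/2}$ times the density of $\sqrt{\chi_k^2}$. Since $P(B_k\ge t)\sim2^{-k}P(\chi_k^2\ge t)$, we obtain

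$$\lim_{t\to\infty}\frac{P(T\ge t)}{P(\chi_k^2\ge t)}=2^{(k-3)/2},\qquad \lim_{t\to\infty}\frac{P(T\ge t)}{P(B_k\ge t)}=2^{3(k-1)/2}.$$

The first limit exceeds $1$ for $k\ge4$, in agreement with the shift to the right seen in the simulations with more traits. The second is about $2.8$, $8$, $22.6$ and $64$ for $k=2,3,4,5$. With four or more traits, sufficiently small P values are thus understated more than tenfold.

## 5. Discussion

Han and Chang cautioned against applying the theory of Self and Liang to the loadings, whose information matrix vanishes at $a=0$. That difficulty does not arise here. The limit is taken in the entries of $A$, and the loadings enter only afterwards, as coordinates on the cone. Their square root curves become straight lines in these coordinates, which is why one derivative suffices.

The two signs of $x$ in Section 3.3.1 correspond to the two sheets of the parameter surface, to which they attributed the shift to the right. Inequality (5) makes that explanation precise. One sign already accounts for the binomial mixture, and the second makes the true P value strictly larger. The comparison is in the spirit of Slepian (1962), although his inequality is not needed.

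The theorem concerns the Gaussian limit and gives no bounds for finite samples. Parts (i) and (ii) hold for every information matrix. Part (iii) is proved for diagonal information and for the genetic model, which together cover the models that Han and Chang analyzed. When $G$ and $E$ are not proportional, their method of simulating from the Gaussian problem remains a practical way to compute P values.
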